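# Generic absorbing sets and weak compactness of occupation measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupation measures of a weakly continuous, uniformly absorbing Markov decision process can fail to be weakly compact because of the boundary of the absorbing set. We ask whether a small perturbation of this set restores compactness. For Euclidean state and action spaces, compact upper semicontinuous action sets, and an atomless, locally Hölder transition kernel, it does. No density is needed, and almost every polynomial perturbation of a suitable degree works. The Hölder scale is the exact threshold. For each modulus of continuity that is not of Hölder type, we construct an atomless planar model with that modulus in which compactness fails, and some continuous cost has no optimal policy, for every Borel absorbing set between two fixed half-planes. We also characterize the locally Hölder kernels with atoms for which absorbing sets with a null boundary are generic.

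**Keywords:** Markov decision processes; absorbing model; occupation measures; prevalence; small boundary property

**AMS 2020 Subject Classification:** 90C40, 28A78

## 1 Introduction

Consider a discrete-time Markov decision process (MDP) that is stopped on entering a set $\Delta$ of states. The total expected cost of a policy is the integral of the cost function against its occupation measure. Weak compactness of the set $\mathcal O$ of occupation measures therefore gives optimal policies for all bounded continuous costs.

One obstacle to compactness is that the hitting time of $\Delta$ may have tails that are not uniformly summable over the policies. Uniform absorption, introduced by Feinberg and Piunovskiy [7], rules this out. For an isolated $\Delta$ and under the usual continuity conditions, Piunovskiy and Zhang [12] showed that uniform absorption is equivalent to continuity of the projection from strategic measures to occupation measures. For kernels that are setwise continuous in the action, Dufour and Prieto-Rumeau [3, 4] showed that it is equivalent to compactness of $\mathcal O$, whatever $\Delta$ is; see also [16].

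For weakly continuous kernels, a second obstacle was identified in [4]: mass may cross the boundary $\partial\Delta$ in the limit. Example 3.13 of that paper is uniformly absorbing and has a noncompact $\mathcal O$. The positive results of [4] exclude this by hypotheses at the boundary, the simplest being
$$Q(\partial\Delta\,|\,x,a)=0\quad\text{for every feasible pair }(x,a),\tag{1.1}$$
where $Q$ is the transition kernel. Two general situations in which (1.1) holds are given there. Either $\Delta$ is isolated, or all the transition laws are dominated by one measure that vanishes on $\partial\Delta$. Neither covers, for instance, the exit problem for a system whose noise acts on only some of the coordinates.

A target set is seldom prescribed with infinite precision. We therefore ask: *can the second obstacle be removed by moving $\Delta$ slightly?* For a single policy, all but countably many level sets of a function are almost surely never visited. A controller, however, has uncountably many policies and may be able to aim at whichever boundary is chosen.

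We answer the question for a closed state space in $\mathbb R^n$ and compact, upper semicontinuous action sets in $\mathbb R^m$.

- Let $Q$ be atomless and locally $\alpha$-Hölder for the bounded Lipschitz metric, and let $g$ be locally Lipschitz. Then $\{g+p\le0\}$ satisfies (1.1) for almost every polynomial $p$ of degree at most $(n+m)/\alpha$. For such a set, an absorbing model has a compact $\mathcal O$ if and only if it is uniformly absorbing (Theorem 3.3).
- Let $Q$ be locally Hölder, with atoms allowed. Sets satisfying (1.1) are generic if and only if the set of all atoms contains no nondegenerate continuum (Theorem 3.4).
- Suppose that the spaces are compact, the action set is fixed, the data are Lipschitz, and the mass of small balls decays like a power of the radius. For almost every perturbed set with bounded expected hitting times, the value function is Hölder continuous outside that set (Corollary 3.7).
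- For atomless kernels with a prescribed modulus of continuity $\omega$, compactness can always be restored if and only if $\liminf_{t\downarrow0}\omega(t)/t^\alpha<\infty$ for some $\alpha>0$ (Corollary 4.4). The counterexamples have planar states and a scalar action, and they are absorbed within two steps.

Several ideas come from other fields. The existence of many sets whose boundary is null for a whole family of measures is the *small boundary property*. It was studied by Lindenstrauss and Weiss [10, 11] for invariant measures, and by Elliott and Niu [5] for arbitrary compact families. Our Baire category argument follows the scheme of [10] and [5, Lemma 2.5]. Perturbing by polynomials and estimating the exceptional parameters through a covering is the method of prevalence [8, 14]. Here we apply it to products of transition laws, so that the relevant dimension is that of the family of laws.

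Section 2 contains the definitions. The positive results are proved in Section 3 and the counterexample is constructed in Section 4.

**Notation and terminology.** We write $\mathbf I_B$ for the indicator of $B$, and $\mathbf C_b(\mathbf S)$ for the Banach space of bounded continuous functions on $\mathbf S$. Spaces of finite measures carry the weak topology ($w$-topology). On subprobability measures it is metrized by
$$\beta(\nu,\nu')=\sup\Big\{\Big|\int f\,d\nu-\int f\,d\nu'\Big| : |f|\le1,\ \operatorname{Lip}(f)\le1\Big\}.$$
A *continuum* is a nonempty compact connected set, and it is *nondegenerate* if it has more than one point. The space of polynomials on $\mathbb R^n$ of degree less than $N$ is denoted by $\mathbf P_N$. It carries the Euclidean norm of the coefficients and the Lebesgue measure. The letter $C$ denotes constants that may change from line to line.

## 2 Definitions and preliminary results

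**The control model.** Let $\mathfrak M=(\mathbf X,\mathbf A,\{\mathbf A(x)\},Q,\eta)$. The state space $\mathbf X$ is a closed subset of $\mathbb R^n$, the action space $\mathbf A$ is a Borel space, and $\eta$ is the initial distribution. The transition kernel $Q$ is defined on $\mathbf K=\{(x,a):a\in\mathbf A(x)\}$, whose elements we often denote by $k$. The following conditions from [4] are in force throughout.

**Conditions (W)**

- **(W₁)** The multifunction $x\mapsto\mathbf A(x)$ has nonempty compact values, and it is upper semicontinuous and weakly measurable.
- **(W₂)** The mapping $k\mapsto Q(\cdot|k)$ is weakly continuous on $\mathbf K$.

Put $B_R=\{x\in\mathbf X:|x|\le R\}$ and $\mathbf K_R=\mathbf K\cap(B_R\times\mathbf A)$. By (W₁), $\mathbf K$ is closed and each $\mathbf K_R$ is compact. We call $Q$ *atomless* if every $Q(\cdot|k)$ is atomless.

Policies may be randomized and history-dependent. A policy $\pi$ determines the law $\mathbb P_\pi$ of the state-action process $(X_t,A_t)_{t\ge0}$. The set $\mathcal S$ of these strategic measures is $w$-compact [1, 15].

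**Absorbing control models.** For a Borel set $\Delta\subseteq\mathbf X$, let $T_\Delta=\inf\{t\ge0:X_t\in\Delta\}$.

**Definition 2.1.** The model is *absorbing* to $\Delta$ if $\mathbb E_\pi[T_\Delta]<\infty$ for every $\pi$. It is *uniformly absorbing* to $\Delta$ if, in addition,
$$\lim_{j\to\infty}\sup_\pi\sum_{t>j}\mathbb P_\pi\{T_\Delta>t\}=0.$$
For an absorbing model, the occupation measure of $\pi$ is
$$\mu_\pi(\Gamma)=\mathbb E_\pi\Big[\sum_{t<T_\Delta}\mathbf I_\Gamma(X_t,A_t)\Big].$$
We write $\mathcal O$ for the set of these measures, and $\mathfrak P:\mathcal S\to\mathcal O$ for the projection $\mathbb P_\pi\mapsto\mu_\pi$.

In [4] the set $\Delta$ is also required to be *invariant*, that is, $Q(\Delta|x,a)=1$ for $x\in\Delta$. We omit this requirement because a perturbation need not preserve it, and $\mathcal O$ does not depend on what happens after $T_\Delta$. The absorbing sets in our counterexamples are invariant. Observe that uniform absorption to a set implies uniform absorption to every larger set.

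**Continuity sets.** We call $\Delta$ a *$Q$-continuity set* if it satisfies (1.1), the boundary being relative to $\mathbf X$. For an invariant $\Delta$ with $\eta(\partial\Delta)=0$, the next statement is [4, Corollary 3.9]. We deduce it from the isolated case of that corollary.

**Proposition 2.2.** *Let $\mathfrak M$ be absorbing to a $Q$-continuity set $\Delta$. Then*
$$\mathcal O\text{ is }w\text{-compact}\iff\mathfrak M\text{ is uniformly absorbing}\iff\mathfrak P\text{ is continuous}.$$

*Proof.* Collapse $\Delta$ to an isolated absorbing state $*$ with a single action. A bounded continuous function on $\Delta^c\cup\{*\}$ lifts to a function on $\mathbf X$ that is continuous outside $\partial\Delta$. By (1.1), the collapsed model therefore satisfies (W). It has the same absorption time laws and the same occupation measures as $\mathfrak M$. These measures are carried by $\Delta^c\times\mathbf A$, so their weak topology is also unchanged. By [4, Corollary 3.9], compactness of $\mathcal O$ implies uniform absorption.

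Assume uniform absorption and let $f\in\mathbf C_b(\mathbf X\times\mathbf A)$. The series
$$\int f\,d\mu_\pi=\sum_{t\ge0}\mathbb E_\pi\Big[f(X_t,A_t)\prod_{i=0}^t\mathbf I_{\Delta^c}(X_i)\Big]$$
converges uniformly in $\pi$. In each term, replace the factor with $i=0$ by a continuous function close to $\mathbf I_{\Delta^c}$ in $L^1(\eta)$. The error is small uniformly in $\pi$. By (1.1), the new integrand is almost surely continuous under every strategic measure. Each term is thus a uniform limit of continuous functions on $\mathcal S$, and $\mathfrak P$ is continuous.

Finally, if $\mathfrak P$ is continuous then $\mathcal O=\mathfrak P(\mathcal S)$ is compact. $\square$

**Dimension conditions.** Let $N\ge1$ be an integer.

**Condition 2.3 (Condition (D$_N$)).** There is a $\sigma$-compact set $\mathcal N$ of subprobability measures on $\mathbf X$ with the following properties. Its $N$-dimensional Hausdorff measure for $\beta$ is zero, and each $Q(\cdot|k)$ is absolutely continuous with respect to a countable sum of elements of $\mathcal N$.

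A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is continuous at $0$ and vanishes exactly there. It is *of Hölder type* if $\liminf_{t\downarrow0}\omega(t)/t^\alpha<\infty$ for some $\alpha>0$. When $\mathbf A\subseteq\mathbb R^m$, we say that $Q$ *admits* $\omega$ if, on each $\mathbf K_R$,
$$\beta\big(Q(\cdot|k),Q(\cdot|k')\big)\le C_R\,\omega(|k-k'|).$$
For $\omega(t)=t^\alpha$ we call $Q$ *locally $\alpha$-Hölder*.

**Lemma 2.4.** *Condition (D$_N$) holds in each of the following cases.*

(i) *$N=1$, and all the $Q(\cdot|k)$ are dominated by one probability measure.*

(ii) *$\mathbf A\subseteq\mathbb R^m$, $N>(n+m)/\alpha$, and $Q$ admits a modulus with $\liminf_{t\downarrow0}\omega(t)/t^\alpha<\infty$.*

(iii) *$\mathbf A\subseteq\mathbb R^m$, $N>(n+m)/\alpha$, and $Q(\cdot|k)$ is the law of $F(k,\xi)$. Here $\xi$ is a random element, $F$ is measurable, and $F(\cdot,\xi)$ is locally $\alpha$-Hölder for each value of $\xi$.*

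*Proof.* In case (i), take for $\mathcal N$ a singleton.

In case (ii), take $\mathcal N=\{Q(\cdot|k):k\in\mathbf K\}$. The image of $\mathbf K_R$ is covered by $Ct^{-(n+m)}$ sets of diameter at most $C\omega(t)$, and $t^{-(n+m)}\omega(t)^N\to0$ along a sequence $t\downarrow0$.

In case (iii), for integers $R,l\ge1$ let $\Xi_{R,l}$ be the event that $F(\cdot,\xi)$ has Hölder constant at most $l$ on $\mathbf K_R$. The measures $\nu_{k,R,l}=\mathbb P(\Xi_{R,l}\cap\{F(k,\xi)\in\cdot\})$ are $\alpha$-Hölder functions of $k\in\mathbf K_R$, and $Q(\cdot|k)\ll\sum_l\nu_{k,R,l}$. Take for $\mathcal N$ the set of all these measures and argue as in (ii). $\square$

**Lemma 2.5.** *Let $\mathcal K$ be a $w$-compact set of finite measures on $\mathbf X$ and let $\epsilon>0$. Then*
$$Z(\mathcal K,\epsilon)=\{y:\nu(\{y\})\ge\epsilon\text{ for some }\nu\in\mathcal K\}$$
*is closed.*

*Proof.* Suppose that $y_i\to y$, $\nu_i\to\nu$ and $\nu_i(\{y_i\})\ge\epsilon$. By the portmanteau theorem, every closed ball centred at $y$ has $\nu$-measure at least $\epsilon$. $\square$

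## 3 Finite-dimensional control models

If an atomless measure charges a hypersurface, its $N$-th power charges the $N$-tuples of distinct points of that hypersurface. A random hypersurface passes within $\delta$ of $N$ given distinct points with probability $O(\delta^N)$. This probability is small enough to be summed over a family of measures of dimension less than $N$.

### 3.1 Atomless transition kernels

Fix $N$. For $R\ge1$ let $\chi_R(y)=\min\{1,(R+1-|y|)^+\}$. For $0<r\le1$ define, on $\mathbf X^N$,
$$w_{R,r}(y_1,\dots,y_N)=\prod_i\chi_R(y_i)\prod_{l<i}\min\Big\{1,\Big(\frac{2|y_i-y_l|}{r}-1\Big)^+\Big\}.$$
This function equals $1$ on the $r$-separated tuples of $B_R$. It vanishes unless the tuple lies in $B_{R+1}$ and is $r/2$-separated. For a subprobability measure $\nu$, a continuous function $u$ and $\delta>0$, put
$$\Psi_\delta(\nu,u)=\int w_{R,r}(y)\prod_{i=1}^N\Big(1-\frac{|u(y_i)|}{\delta}\Big)^+\nu^{\otimes N}(dy).$$
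As $\delta\downarrow0$, this decreases to
$$\Psi_0(\nu,u)=\int_{\{u=0\}^N}w_{R,r}\,d\nu^{\otimes N}.$$

Say that $u$ is *transverse* to $\nu$ if the restriction of $\nu$ to $\{u=0\}$ is carried by at most $N-1$ points. In that case $\Psi_0(\nu,u)=0$ for all $R$ and $r$. Otherwise the support of the restriction contains $N$ distinct points. Then $\Psi_0(\nu,u)$, taken with $R=j$ and $r=1/j$, is positive for large $j$. It is also nondecreasing in $j$.

**Lemma 3.1.** *Let $g:\mathbf X\to\mathbb R$ be locally Lipschitz and let $R\ge1$. There is a constant $C_0=C_0(g,R,n,N)$ such that, for $0<\delta\le r\le1$ and all subprobability measures $\nu,\nu'$:*

(i) $|\Psi_\delta(\nu,g+p)-\Psi_\delta(\nu',g+p)|\le C_0\,\beta(\nu,\nu')/\delta$ *for $p\in\mathbf P_N$ with $|p|\le R$;*

(ii) $\displaystyle\int_{\{p\in\mathbf P_N:\,|p|\le R\}}\Psi_\delta(\nu,g+p)\,dp\le C_0\,\delta^N r^{-N(N-1)/2}$.

*Proof.* (i). The functions $g+p$ with $|p|\le R$ are uniformly Lipschitz on $B_{R+1}$. In each variable $y_i$, the integrand defining $\Psi_\delta$ is therefore bounded by $1$ and has Lipschitz constant at most $C/\delta$. Replace the $N$ factors $\nu$ by $\nu'$ one at a time.

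(ii). Fix a tuple $y$ with $w_{R,r}(y)>0$. Let $E:\mathbf P_N\to\mathbb R^N$ be evaluation at $y_1,\dots,y_N$, and let $J=\det(EE^\top)^{1/2}$. The polynomials
$$q_i(z)=\prod_{l<i}\frac{\langle z-y_l,\,y_i-y_l\rangle}{|y_i-y_l|},\qquad 1\le i\le N,$$
belong to $\mathbf P_N$ and have norms at most $C$. The matrix $(q_i(y_l))$ is triangular. The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give
$$(r/2)^{N(N-1)/2}\le\prod_{l<i}|y_i-y_l|=|\det(q_i(y_l))|\le J\prod_i|q_i|\le CJ.$$

The integrand defining $\Psi_\delta(\nu,g+p)$ vanishes at $y$ unless $Ep$ lies in a certain cube of side $2\delta$. Decomposing $\mathbf P_N$ into $\ker E$ and its orthogonal complement shows that the set of such $p$ with $|p|\le R$ has measure at most $C(2\delta)^N/J$. Integrate in $y$ and use Fubini's theorem. $\square$

**Proposition 3.2.** *Let $\mathcal N$ be a set of subprobability measures with zero $N$-dimensional Hausdorff measure for $\beta$, and let $g$ be locally Lipschitz. For almost every $p\in\mathbf P_N$, the function $g+p$ is transverse to every $\nu\in\mathcal N$.*

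*Proof.* By a countable union, it suffices to fix $R$, $r$ and $\theta>0$ and to show that
$$G=\{p:|p|\le R,\ \Psi_0(\nu,g+p)\ge\theta\text{ for some }\nu\in\mathcal N\}$$
is null. Given $\epsilon>0$, cover $\mathcal N$ by balls with centres $\nu_i$ and radii $\rho_i>0$ such that $\sum_i\rho_i^N<\epsilon$. Put $\delta_i=2C_0\rho_i/\theta$. For small $\epsilon$, all the $\delta_i$ are at most $r$.

Let $p\in G$, and suppose that a corresponding $\nu$ lies in the $i$-th ball. By Lemma 3.1(i),
$$\Psi_{\delta_i}(\nu_i,g+p)\ge\Psi_{\delta_i}(\nu,g+p)-\theta/2\ge\theta/2.$$
By Markov's inequality and Lemma 3.1(ii), the outer measure of $G$ is at most
$$\sum_i\frac{2C_0}{\theta}\,\delta_i^N r^{-N(N-1)/2}\le C\epsilon,$$
where $C$ does not depend on $\epsilon$. $\square$

**Theorem 3.3.** *Suppose that $\mathfrak M$ satisfies the Conditions (W) and (D$_N$) and that $Q$ is atomless. Let $g:\mathbf X\to\mathbb R$ be locally Lipschitz. For almost every $p\in\mathbf P_N$, the set*
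$$\Delta_p=\{x\in\mathbf X:g(x)+p(x)\le0\}$$
*is a $Q$-continuity set. For each such $p$, and each initial distribution for which the model is absorbing to $\Delta_p$,*
$$\mathcal O\text{ is }w\text{-compact}\iff\mathfrak M\text{ is uniformly absorbing}\iff\mathfrak P\text{ is continuous}.$$

*Proof.* Take $p$ as in Proposition 3.2. By (D$_N$), the restriction of each $Q(\cdot|k)$ to $\{g+p=0\}$ is carried by a countable set. It is atomless, so it vanishes. Since $\partial\Delta_p\subseteq\{g+p=0\}$, Proposition 2.2 applies. $\square$

### 3.2 Transition kernels with atoms

Let
$$Z=\{y\in\mathbf X:Q(\{y\}|k)>0\text{ for some }k\in\mathbf K\}.$$
We say that $\Delta$ *separates* two disjoint closed sets $F_0,F_1$ if $F_0\subseteq\Delta\subseteq F_1^c$.

**Theorem 3.4.** *Suppose that $\mathfrak M$ satisfies the Conditions (W) and, for some $N$, the Condition (D$_N$). The following statements are equivalent.*

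(a) *$Z$ contains no nondegenerate continuum.*

(b) *For all $g$ in a dense $G_\delta$ subset of $\mathbf C_b(\mathbf X)$, we have $Q(\{g=0\}|k)=0$ for every $k\in\mathbf K$.*

(c) *Any two disjoint closed sets are separated by a closed $Q$-continuity set.*

(d) *Any two disjoint closed sets are separated by a Borel set $\Delta$ for which $k\mapsto Q(\cdot\cap\Delta^c|k)$ is weakly continuous on $\mathbf K$.*

*Proof.* By Lemma 2.5, $Z$ is the union of the compact sets
$$Z_j=B_j\cap Z\big(\{Q(\cdot|k):k\in\mathbf K_j\},1/j\big),\qquad j\ge1.$$
We use two facts from [6, Sections 1.3–1.4]. A compact metric space without nondegenerate continua has a base of clopen sets. A separable metric space that is a countable union of closed subspaces with such a base also has such a base.

(a)⇒(b). Locally constant functions without zeros are dense in $\mathbf C_b(Z_j)$. By Tietze's theorem, the open set
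$$U_j=\{g\in\mathbf C_b(\mathbf X):g\text{ has no zero on }Z_j\}$$
is dense. Write $\mathcal N$ as an increasing union of compact sets $\mathcal N_j$. With $R=j$ and $r=1/j$, put
$$W_j=\{g\in\mathbf C_b(\mathbf X):\Psi_0(\nu,g)<1/j\text{ for all }\nu\in\mathcal N_j\}.$$
The function $\Psi_0$ is the infimum of the jointly continuous functions $\Psi_\delta$. It is therefore upper semicontinuous, and $W_j$ is open.

To see that $W_j$ is dense, fix $g$ and $\epsilon>0$. By the Weierstrass theorem and Proposition 3.2, there is a polynomial $q$ that is transverse to every $\nu\in\mathcal N$ and satisfies $|q-g|<\epsilon$ on $B_{j+2}$. The function $(1-\chi_{j+1})g+\chi_{j+1}q$ is within $\epsilon$ of $g$. It coincides with $q$ on $B_{j+1}$, so it belongs to $W_j$.

Now let $g$ belong to the dense $G_\delta$ set $\bigcap_j(U_j\cap W_j)$. The monotonicity of $\Psi_0$ in $j$ shows that $g$ is transverse to every $\nu\in\mathcal N$. Hence the restriction of each $Q(\cdot|k)$ to $\{g=0\}$ is purely atomic. Since $g$ has no zero on $Z$, this restriction vanishes.

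(b)⇒(c). Choose $g_0\in\mathbf C_b(\mathbf X)$ equal to $-1$ on $F_0$ and to $1$ on $F_1$. Take $g$ as in (b) within $1/2$ of $g_0$, and let $\Delta=\{g\le0\}$.

(c)⇒(d). This follows from (W₂) and the portmanteau theorem.

(d)⇒(a). Let $\Delta$ be as in (d) and separate two given points of $Z_j$. The families $\{Q(\cdot\cap\Delta|k)\}$ and $\{Q(\cdot\cap\Delta^c|k)\}$, for $k\in\mathbf K_j$, are compact. By Lemma 2.5, $Z_j$ is covered by two closed sets, one contained in $\Delta$ and the other in $\Delta^c$. Thus $Z_j$ contains no nondegenerate continuum. By the two facts recalled above, neither does $Z$. $\square$

Theorem 3.4 concerns the kernel and involves no initial distribution. Failure of (a) does not by itself make $\mathcal O$ noncompact, since the atoms may be out of reach. The next result treats atoms that can be reached.

**Proposition 3.5.** *Suppose that $\mathfrak M$ satisfies the Conditions (W) and is absorbing to $\Delta$. Let $\epsilon>0$, and let $\Gamma\subseteq\mathbf X$ be a connected set that meets both $\Delta$ and $\Delta^c$. Assume that for each $y\in\Gamma$ there is a policy with*
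$$\mathbb P_\pi\{X_t=y\text{ for some }t\le T_\Delta\}\ge\epsilon.$$
*Then $\mathcal O$ is not $w$-compact.*

*Proof.* Let $\mu^{\mathbf X}$ be the state marginal of $\mu=\mu_\pi$. It is carried by $\Delta^c$. The law of $X_{T_\Delta}$ is $\rho_\mu=\eta+\mu Q-\mu^{\mathbf X}$, and it is carried by $\Delta$. Both measures depend continuously on $\mu\in\mathcal O$, by (W₂).

If $\mathcal O$ were compact, the sets $Z(\{\mu^{\mathbf X}\}_{\mu\in\mathcal O},\epsilon)\subseteq\Delta^c$ and $Z(\{\rho_\mu\}_{\mu\in\mathcal O},\epsilon)\subseteq\Delta$ would be closed by Lemma 2.5. They cover $\Gamma$, which contradicts its connectedness. $\square$

### 3.3 Hölder estimates

**Theorem 3.6.** *Suppose that $\mathbf X$ is compact and that there are $D\ge1$, $s>0$ and $C_1$ with the following properties.*

- *For $0<\rho\le1$, the set $\{Q(\cdot|k):k\in\mathbf K\}$ is covered by at most $C_1\rho^{-D}$ balls of radius $\rho$ for $\beta$.*
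- *Each $Q(\cdot|k)$ gives mass at most $C_1r^s$ to every ball of radius $r$.*

*Let $g$ be Lipschitz, let $N>D$ be an integer, and let*
$$0<\gamma<\frac{N-D}{N(D+1)+N(N-1)/(2s)}.$$
*For almost every $p\in\mathbf P_N$ there is $C_p$ such that*
$$\sup_{k\in\mathbf K}Q(\{|g+p|\le\delta\}\,|\,k)\le C_p\,\delta^\gamma\qquad\text{for all }\delta>0.$$

*Proof.* Fix $R$ with $\mathbf X=B_R$. For small $\delta$, put
$$\epsilon=\delta^\gamma,\qquad r=\big(\epsilon/(2NC_1)\big)^{1/s},\qquad\theta=(\epsilon/4)^N.$$
We have $\gamma<2s/N\le s$, so that $\delta\le r\le1$ for small $\delta$.

Suppose that $|p|\le R$ and that some $\nu=Q(\cdot|k)$ gives mass at least $\epsilon$ to $S=\{|g+p|\le\delta/2\}$. Any $N$ balls of radius $r$ have total mass at most $\epsilon/2$. Integrating one coordinate at a time, we see that the $r$-separated tuples in $S^N$ have $\nu^{\otimes N}$-measure at least $(\epsilon/2)^N$. Hence $\Psi_\delta(\nu,g+p)\ge\theta$.

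Cover the transition laws by balls of radius $\rho=\theta\delta/(2C_0)$. As in the proof of Proposition 3.2, the set of these $p$ has outer measure at most
$$C\rho^{-D}\theta^{-1}\delta^Nr^{-N(N-1)/2}\le C\,\delta^{\,N-D-\gamma[N(D+1)+N(N-1)/(2s)]}.$$
The exponent is positive. Apply the Borel–Cantelli lemma along $\delta=2^{-i}$, use monotonicity in $\delta$, and let $R\to\infty$. $\square$

**Corollary 3.7.** *Let $\mathbf X$ and $\mathbf A\subseteq\mathbb R^m$ be compact, with $\mathbf A(x)=\mathbf A$ for all $x$. Suppose that $Q$ is Lipschitz for $\beta$ and satisfies the bound on balls in Theorem 3.6. Let $g$ be Lipschitz.*

*For almost every $p\in\mathbf P_{n+m+1}$ the following holds. If the expected hitting time of $\Delta_p$ is bounded over all initial states and policies, then for every Lipschitz cost $c$ the value function*
$$V(x)=\inf_\pi\mathbb E_{x,\pi}\Big[\sum_{t<T_{\Delta_p}}c(X_t,A_t)\Big]$$
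*is Hölder continuous on $\mathbf X\setminus\Delta_p$.*

*Proof.* Take $p$ and $\gamma$ from Theorem 3.6, with $D=n+m$. Then $\Delta=\Delta_p$ is a $Q$-continuity set. Markov's inequality and successive conditioning give $\kappa\in(0,1)$ such that $\mathbb P_{x,\pi}\{T_\Delta>t\}\le C\kappa^t$ for all $x,\pi,t$. Define $u_0=0$ and
$$u_{t+1}(x)=\min_{a}\Big[c(x,a)+\int\mathbf I_{\Delta^c}u_t\,dQ(\cdot|x,a)\Big].$$
These functions are continuous, and on $\Delta^c$ they are the finite-horizon values. Therefore $|V-u_t|\le C\kappa^t$ on $\Delta^c$.

For $0<\delta\le1$, define $v_t$ by the same recursion with $\mathbf I_{\Delta^c}$ replaced by $\min\{1,(g+p)^+/\delta\}$. Both $u_t$ and $v_t$ are bounded by $t\|c\|_\infty$. Theorem 3.6 and induction give $\|u_t-v_t\|_\infty\le Ct^2\delta^\gamma$. Moreover,
$$\operatorname{Lip}(v_{t+1})\le C\big(\operatorname{Lip}(v_t)+(t+1)/\delta\big),$$
so that $\operatorname{Lip}(v_t)\le L^t/\delta$ for some $L>1$ independent of $t$ and $\delta$. For $x,x'\in\Delta^c$ we obtain
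$$|V(x)-V(x')|\le C\kappa^t+Ct^2\delta^\gamma+L^t|x-x'|/\delta.$$
When $0<|x-x'|\le1$, take $\delta=|x-x'|^{1/3}$ and $t=\lfloor\log(1/\delta)/\log L\rfloor$. Each term is then at most a constant times a positive power of $\delta$. $\square$

We do not claim that these exponents are optimal.

### 3.4 Discussion

*Systems with degenerate noise.* Consider $X_{t+1}=f(X_t,A_t)+\xi_tv$ in $\mathbb R^n$, with actions in $\mathbb R^m$. Let $f$ be locally Lipschitz, let $v\ne0$ be a fixed vector, and let the $\xi_t$ be i.i.d. real variables with any atomless law. The transition laws are carried by lines, and in general no single measure dominates them. Theorem 3.3 applies with $N=n+m+1$.

*Smooth boundaries.* If $g$ is smooth on $\mathbb R^n$, Sard's theorem applied to the constant term of $p$ shows that $0$ is a regular value of $g+p$ for almost every $p$. The perturbed boundary can thus be taken smooth.

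*The strongly continuous boundary condition.* Condition (SCB) of [4] requires $k\mapsto Q(B|k)$ to be continuous for every Borel set $B\subseteq\partial\Delta$. It follows from (1.1). It also implies the continuity in Theorem 3.4(d), by [4, Lemma 3.2(ii)], whose proof does not use absorption. Under (D$_N$), therefore, any two disjoint closed sets can be separated by a set satisfying (SCB) exactly when $Z$ contains no nondegenerate continuum.

The following example shows that translating the boundary may not be enough.

**Example 3.8.** Let $\mathbf X=[-3,3]^2$, with points $x=(x^1,x^2)$, and let $\mathbf A(x)=\mathbf A=[0,1]$. The initial state is $x_0=(3,0)$. Put $b(x)=\min\{1,(x^1-2)^+\}$ and
$$X_{t+1}=b(X_t)\,F(A_t,\xi_t)+(1-b(X_t))\,\zeta_t.\tag{3.1}$$
Here $(\xi_t)$ and $(\zeta_t)$ are independent i.i.d. sequences, $\zeta_t$ is uniform on $[-2,-1]^2$, and $F$ takes values in $[-1/3,4/3]^2$. The kernel is atomless provided that each $F(a,\xi)$ has an atomless law. Consider a Borel set $\Delta\subseteq\mathbf X$ with
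$$\{x^1\le0\}\subseteq\Delta\subseteq\{x^1<1\}.\tag{3.2}$$
Since $b=0$ on $\Delta$, this set is invariant. Since $b(X_1)=0$, we have $T_\Delta\le2$ under every policy.

Now take $F(a,\xi)=(a,\xi)$ with $\xi$ uniform on $[0,1]$, and $\Delta=\{x^1\le\tau\}$ with $0<\tau<1$. A constant action $a>\tau$ gives an occupation measure of mass $2$. As $a\downarrow\tau$, any limit has mass $2$ and uses the action $\tau$ at $x_0$. A policy that starts with the action $\tau$ has mass $1$. Thus $\mathcal O$ is noncompact for every $\tau\in(0,1)$.

On the other hand, (D$_4$) holds by Lemma 2.4(iii). Hence $\mathcal O$ is compact for $\Delta=\{x^1+p(x)\le\tau\}$, for almost every sufficiently small polynomial $p$ of degree at most $3$.

## 4 Control models with a modulus that is not of Hölder type

Fix a modulus $\omega$ that is not of Hölder type, for instance one equal to $\exp(-\sqrt{\log(1/t)})$ near $0$. For every $\alpha>0$, the ratio $t^\alpha/\omega(t)$ is bounded on bounded sets of positive $t$. We use this to let a scalar action place an atomless measure inside any large continuum.

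**Lemma 4.1.** *There is a continuous map $F:[0,1]\times\{0,1\}^{\mathbb N}\to[-1/3,4/3]^2$ with the following properties.*

(i) *$|F(a,\xi)-F(a',\xi)|\le C\omega(|a-a'|)$ for all $a,a',\xi$.*

(ii) *$F(a,\cdot)$ is injective for every $a$.*

(iii) *Every continuum $\Gamma\subseteq[0,1]^2$ of diameter at least $1$ contains the range of $F(a,\cdot)$ for some $a$.*

*Proof.* Let $(\phi,\psi):[0,1]\to[0,1]^2$ be a surjective Hölder curve, such as Hilbert's [13]. We use the classical iteration that fills the Hilbert cube. The functions $\phi,\ \phi\circ\psi,\ \phi\circ\psi\circ\psi,\dots$ are Hölder, each with its own exponent. By induction, finitely many of them can take any prescribed values in $[0,1]$ simultaneously. By compactness, so can all of them.

Relabel these functions as the two coordinates of a map $z:[0,1]\to[0,1]^2$ and a family $\theta_u$ indexed by the finite binary words $u$. Put $e_u(a)=(\cos2\pi\theta_u(a),\sin2\pi\theta_u(a))$. Each of $z$ and $e_u$ is Hölder, and so has modulus at most a constant times $\omega$. Let $H_j$ be such a constant for all the words of length $j-1$. Choose $r_j>0$ with
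$$r_1\le1/4,\qquad r_{j+1}\le r_j/4,\qquad\sum_jr_jH_j<\infty,$$
and define, for $\xi=(\xi^1,\xi^2,\dots)$,
$$F(a,\xi)=z(a)+\sum_{j\ge1}\xi^j\,r_j\,e_{\xi^1\cdots\xi^{j-1}}(a).$$
The range and property (i) follow from the choice of the $r_j$. If $\xi$ and $\tilde\xi$ first differ at the index $j$, then
$$|F(a,\xi)-F(a,\tilde\xi)|\ge r_j-2\sum_{l>j}r_l\ge r_j/3,$$
which proves (ii).

Let $\Gamma$ be as in (iii). By connectedness, for each $y\in\Gamma$ and each $r\le1/2$ there is a point of $\Gamma$ at distance $r$ from $y$. Choose $y_\emptyset\in\Gamma$. Given $y_u\in\Gamma$ for a word $u$ of length $j-1$, put $y_{u0}=y_u$ and choose $y_{u1}\in\Gamma$ at distance $r_j$ from $y_u$. There is an $a$ such that $z(a)=y_\emptyset$ and $r_je_u(a)=y_{u1}-y_u$ for all $j$ and all such $u$. Then $F(a,\xi)=\lim_jy_{\xi^1\cdots\xi^j}\in\Gamma$ for every $\xi$. $\square$

Let $\nu_a$ be the law of $F(a,\xi)$ when $\xi$ is a sequence of fair coin tosses. By (ii), it is atomless.

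Property (iii) shows that these measures charge the boundary of any set satisfying (3.2). We need more, because the contributions of different parts of the boundary might compensate each other. The first step below is the approximation of an indicator by continuous functions, uniformly over a family of measures. This device is familiar from the theory of quasi-continuous functions [2] and from [5, Section 2].

**Lemma 4.2.** *Let $\Delta\subseteq\mathbf X=[-3,3]^2$ be a Borel set satisfying (3.2). Then $a\mapsto\nu_a(\cdot\cap\Delta^c)$ is not weakly continuous.*

*Proof.* Suppose that it is. Then $a\mapsto\nu_a(\cdot\cap\Delta)$ is also weakly continuous. For a continuous $h:\mathbf X\to[0,1]$, the function
$$d_h(a)=\int|h-\mathbf I_\Delta|\,d\nu_a=\int_\Delta(1-h)\,d\nu_a+\int_{\Delta^c}h\,d\nu_a$$
is continuous in $a$ and affine in $h$.

We claim that $\max_ad_h(a)<1/2$ for some $h$. Otherwise the convex set of all the $d_h$ is disjoint from the open convex set $\{d\in\mathbf C_b([0,1]):\max d<1/2\}$. The Hahn–Banach theorem then gives a probability measure $\sigma$ on $[0,1]$ with $\int d_h\,d\sigma\ge1/2$ for all $h$. This is impossible, since $\mathbf I_\Delta$ can be approximated by such functions $h$ in $L^1$ of the measure $\int\nu_a\,\sigma(da)$.

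Fix $h$ as in the claim. Let $E$ be the compact subset of $[0,1]^2$ formed by

- the points where $h=1/2$,
- the points of the left side where $h\le1/2$, and
- the points of the right side where $h\ge1/2$.

The left side lies in $\Delta$ and the right side lies in $\Delta^c$. Hence $|h-\mathbf I_\Delta|\ge1/2$ on $E$. By the intermediate value theorem, $E$ meets every path in the square that joins the left side to the right side.

It follows that $E$ contains a continuum joining the bottom to the top. Indeed, divide the square into $j^2$ equal closed cells and mark those that meet $E$. No chain of unmarked cells with common edges joins the left side to the right side. The Steinhaus chessboard theorem [9] states that, in this case, a chain of touching marked cells joins the bottom to the top. A limit of these chains in the Hausdorff metric, along a subsequence, is the required continuum.

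By Lemma 4.1(iii), some $\nu_a$ is carried by $E$. Then $d_h(a)\ge1/2$, a contradiction. $\square$

**Theorem 4.3.** *Let $\omega$ be a modulus that is not of Hölder type. There is a model with $\mathbf X=[-3,3]^2$, $\mathbf A(x)=[0,1]$ and a fixed initial state, which satisfies the Conditions (W) and whose kernel is atomless and admits $\omega$, such that the following holds for every Borel set $\Delta$ satisfying (3.2).*

(i) *$\Delta$ is invariant and $T_\Delta\le2$ under every policy, so that the model is uniformly absorbing to $\Delta$.*

(ii) *Some continuous cost function has no optimal policy. In particular, $\mathcal O$ is not $w$-compact and $\mathfrak P$ is not continuous.*

*Proof.* Take the model (3.1), with $F$ from Lemma 4.1 and fair coin tosses as noise. The right-hand side of (3.1) is Lipschitz in the state and has modulus $C\omega$ in the action, uniformly in the noise. Since $t\le C\omega(t)$ on bounded sets, $Q$ admits $\omega$, and (W) holds. Statement (i) and the absence of atoms were noted in Example 3.8.

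By Lemma 4.2, there is $f\in\mathbf C_b(\mathbf X)$ such that $\varphi(a)=\int_{\Delta^c}f\,d\nu_a$ is discontinuous at some point $a^*$. After changing the sign of $f$ if necessary,
$$\ell:=\liminf_{a\to a^*}\varphi(a)<\varphi(a^*).$$
The function $M(t)=\sup\{(\ell-\varphi(a))^+:|a-a^*|\le t\}$ is bounded and nondecreasing, and it tends to $0$ as $t\downarrow0$. Put $u(a^*)=0$ and
$$u(a)=t+\frac1t\int_t^{2t}M(t')\,dt'\qquad\text{for }t=|a-a^*|>0.$$
Then $u$ is continuous, $u+\varphi>\ell$ everywhere, and $\inf(u+\varphi)=\ell$.

Consider the continuous cost $c(x,a)=b(x)u(a)+(1-b(x))f(x)$. A policy whose first action has law $\sigma$ has total cost $\int(u+\varphi)\,d\sigma>\ell$. The infimum over all policies is $\ell$, and it is not attained. Hence $\mathcal O$ is not compact. Since $\mathcal S$ is compact, $\mathfrak P$ is not continuous. $\square$

Combining the two sections gives the exact threshold.

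**Corollary 4.4.** *For a modulus $\omega$, the following statements are equivalent.*

(a) *$\omega$ is of Hölder type.*

(b) *Consider any model satisfying the Conditions (W), with $\mathbf X$ closed in some $\mathbb R^n$, $\mathbf A$ contained in some $\mathbb R^m$, and an atomless kernel admitting $\omega$. If it is uniformly absorbing to a closed set $F_0$, then every open neighbourhood of $F_0$ contains a Borel set $\Delta\supseteq F_0$ for which $\mathcal O$ is $w$-compact.*

*Proof.* Assume (a). By Lemma 2.4(ii) and Theorem 3.4, there is a $Q$-continuity set $\Delta$ between $F_0$ and the given neighbourhood. The model is uniformly absorbing to $\Delta$, so Proposition 2.2 gives (b). If (a) fails, Theorem 4.3 contradicts (b), with $F_0=\{x^1\le0\}$ and the neighbourhood $\{x^1<1\}$. $\square$

**Remark 4.5.** The state dimension in Theorem 4.3 cannot be lowered. Two disjoint closed subsets of $\mathbb R$ are separated by a closed set with a countable boundary, and this is a $Q$-continuity set for every atomless kernel.

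**Remark 4.6.** In the terminology of [5], Proposition 3.2 shows that a compact family of atomless probability measures on a compact subset of $\mathbb R^n$ has the small boundary property whenever its Hausdorff dimension for $\beta$ is finite. Lemma 4.2 shows that the property can fail for a continuous curve of atomless measures in the plane.
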